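# A short proof of the performance bound for value iteration with RKHS embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Grünewälder, Lever, Baldassarre, Pontil and Gretton (2012) bounded the loss of the policy found by value iteration when the transition law of a Markov decision process (MDP) is replaced by an estimate of its embedding in a reproducing kernel Hilbert space (RKHS). We give a short, direct proof of their theorem, with the same hypotheses and constants. Earlier proofs show that the learnt Bellman operator is a contraction, construct its fixed point, and compare that fixed point with both the iterates and the optimal value function. We omit all of these steps. One chain of inequalities controls both the next iterate and the greedy action, and what remains is a scalar induction. The proof also applies when the embedding changes between iterations. A three-state example shows that the bound is attained.

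## 1. Introduction

### 1.1. Preliminaries

Consider an MDP with states $\mathcal X$, actions $\mathcal A$, transition law $P$, bounded reward $r$ and discount $\gamma\in(0,1)$.[^1] We write $\|\cdot\|_\infty$ for the sup-norm and abbreviate
$$\mathscr E_{(x,a)}[f]:=\mathbb E_{X\sim P(\cdot|x,a)}[f(X)].$$

The value $V^\pi(x)$ of a policy $\pi:\mathcal X\to\mathcal A$ is its expected discounted reward from $x$, and $V^*:=\max_\pi V^\pi$. These functions are bounded. With $Q^*(x,a):=r(x,a)+\gamma\mathscr E_{(x,a)}[V^*]$, they satisfy the Bellman equations (see e.g. Puterman, 1994)
$$V^\pi(x)=r(x,\pi(x))+\gamma\mathscr E_{(x,\pi(x))}[V^\pi],\qquad V^*(x)=\max_{a\in\mathcal A}Q^*(x,a).\tag{1}$$

We need nothing else from the theory of MDPs. Neither $\mathcal X$ nor $\mathcal A$ has to be finite. As in Grünewälder et al. (2012), maxima over actions are taken to be attained, and the functions and policies that occur to be measurable.

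The learner knows $r$. It sees $P$ only through a sample of transitions $\mathcal S=\{(x_i,a_i,x_i')\}_{i=1}^m$, drawn from a distribution $\widetilde P$.

### 1.2. Overview of the approach

Our aim is Theorem 3.2 of Grünewälder et al. (2012), restated below as Thm. 3.1. We follow one number through the iteration: the sup-norm error $q_k$ of the $k$-th action-value estimate.

The greedy action has estimated value within $q_k$ of $V^*$, and true action-value within $2q_k$ of $V^*$. Both facts are read off the same chain of inequalities. The first gives $q_{k+1}\le\gamma(q_k+\delta)$, where $\delta$ bounds the error of the embedding on $V^*$. The second bounds the loss of the policy.

The theorem also contains the term $\gamma^\kappa d$, where $\kappa$ is the number of iterations and $d$ is the size of the first update. This term originally came from the error estimate in Banach's fixed point theorem, but it needs no fixed point. The initial estimate is within $d$ of the first iterate, which is within $q_0$ of $V^*$. Hence $q_0\le\gamma(q_0+d+\delta)$, and this starts the induction with exactly the required constant.

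### 1.3. Advantages of the approach

The original proof combines four auxiliary results:

1. the learnt Bellman operator is a contraction;
2. Banach's theorem, with its error estimate;
3. a lemma comparing the fixed points of two contractions;
4. the greedy policy bound of Singh & Yee (1994).

Our proof invokes none of them. The second and third are not needed in any form. The first and fourth rest on the same elementary property of a maximum, which we use once, in (9). The rest of the fourth then takes one line.

A further advantage is that we never apply the learnt operator to two functions and compare the results. The operator may therefore change at every iteration, and the iterates need not converge (Sec. 4.2).

### 1.4. Relation to existing methods

Yao et al. (2014) and Ávila Pires & Szepesvári (2016) extend the analysis of embeddings to pseudo-MDPs and factored linear models. For stochastic approximate models, bounds in terms of the model error on $V^*$ appear in Bozkurt et al. (2024, Thm. 2) and in the model-error theorem of Hardt & Recht (2021). The last has the shortest earlier proof that we know. It compares the fixed points of the true and learnt operators and then bounds the loss of the greedy policy. All of these arguments concern the exact solution of the learnt model. To cover finitely many iterations, one must add an estimate of the distance to that solution, and all four ingredients of Sec. 1.3 are then present.

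The individual devices in our proof are classical. Scalar error recursions are the usual tool for approximate value iteration (Bertsekas & Tsitsiklis, 1996; Scherrer & Lesner, 2012, Thm. 2). Those bounds do not give Thm. 3.1 as they stand: they measure the operator error on every iterate, take the greedy step in the true model, and start from the unknown distance to $V^*$. Measuring the error of a changing operator only at the target is an idea from the analysis of Q-learning (Szepesvári & Littman, 1999; Wainwright, 2019). Our last step is the argument of Singh & Yee (1994), and the insertion of an RKHS approximation of $V^*$ is due to Grünewälder et al. (2012). Our contribution is the arrangement of these devices, in particular the start of the induction, which gives the full theorem without solving the learnt model.

## 2. RKHS embeddings of transition probability kernels

Let $L$ be a positive semi-definite kernel on $\mathcal X$, with RKHS $\mathcal H_L$. The embedding of $P(\cdot|x,a)$ is the element $\mu_{(x,a)}\in\mathcal H_L$, assumed to exist, for which
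$$\langle\mu_{(x,a)},f\rangle_L=\mathscr E_{(x,a)}[f]\qquad\text{for all }f\in\mathcal H_L.\tag{2}$$

To estimate it, take $\lambda>0$ and a kernel $K$ on $\mathcal X\times\mathcal A$, with Gram matrix $\boldsymbol K$ on the sample. The estimate of Song et al. (2009) is $\overline\mu_{(x,a)}:=\sum_i\alpha_i(x,a)L(x_i',\cdot)$, where
$$\alpha_i(x,a):=\sum_j\big[(\boldsymbol K+\lambda m\boldsymbol I)^{-1}\big]_{ij}\,K((x_j,a_j),(x,a)).$$
Grünewälder et al. (2012) merge terms with equal $x_i'$ and then normalise:
$$\widehat\mu_{(x,a)}:=\sum_i\widehat\alpha_i(x,a)L(x_i',\cdot),\qquad\widehat\alpha_i(x,a):=\frac{\alpha_i(x,a)}{\sum_j|\alpha_j(x,a)|}.\tag{3}$$
We read $0/0$ as $0$. The weights may be negative.

Put $\widehat{\mathscr E}_{(x,a)}[f]:=\sum_i\widehat\alpha_i(x,a)f(x_i')$. The bound $\sum_i|\widehat\alpha_i|\le1$ and the reproducing property give, respectively,
$$|\widehat{\mathscr E}_{(x,a)}[f]|\le\|f\|_\infty\ \text{ for all }f,\qquad\widehat{\mathscr E}_{(x,a)}[f]=\langle\widehat\mu_{(x,a)},f\rangle_L\ \text{ for }f\in\mathcal H_L.\tag{4}$$
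The main proof uses no other property of the estimate. We denote its error by
$$\eta:=\sup_{(x,a)}\|\mu_{(x,a)}-\widehat\mu_{(x,a)}\|_L .$$

## 3. Application to MDPs

Fix any bounded $\widehat V_0$. For $k\ge0$, value iteration with the embedding computes
$$\widehat Q_k(x,a):=r(x,a)+\gamma\widehat{\mathscr E}_{(x,a)}[\widehat V_k],\qquad\widehat V_{k+1}(x):=\max_{a\in\mathcal A}\widehat Q_k(x,a).\tag{5}$$
The greedy policy $\widehat\pi_k$ selects a maximising action, with ties broken arbitrarily. By (4), every iterate is bounded.

**Consistency:** The loss of $\widehat\pi_\kappa$ is bounded by an iteration term, an approximation term and an estimation term.

**Theorem 3.1.** *(Grünewälder et al., 2012, Thm. 3.2.) For every sample, every $\kappa\ge0$ and every $\widetilde V^*\in\mathcal H_L$,*
$$\|V^{\widehat\pi_\kappa}-V^*\|_\infty\le\frac{2\gamma}{(1-\gamma)^2}\Big(\gamma^\kappa\|\widehat V_1-\widehat V_0\|_\infty+2\|V^*-\widetilde V^*\|_\infty+\eta\,\|\widetilde V^*\|_L\Big).\tag{6}$$
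*Consequently, if $\eta\to0$ in $\widetilde P$-probability as $m\to\infty$, then for each fixed $\widetilde V^*\in\mathcal H_L$,*
$$\|V^{\widehat\pi_\kappa}-V^*\|_\infty\le\frac{4\gamma}{(1-\gamma)^2}\|V^*-\widetilde V^*\|_\infty+\epsilon_\kappa+\epsilon_m,\tag{7}$$
*where $\epsilon_\kappa\to0$ as $\kappa\to\infty$, and $\epsilon_m\to0$ in $\widetilde P$-probability.*

*Proof.* Write
$$q_k:=\|\widehat Q_k-Q^*\|_\infty,\qquad d:=\|\widehat V_1-\widehat V_0\|_\infty,\qquad\delta:=2\|V^*-\widetilde V^*\|_\infty+\eta\|\widetilde V^*\|_L .$$
We may assume $\delta<\infty$. By (2) and (4), at every $(x,a)$,
$$\widehat Q_k-Q^*=\gamma\Big(\widehat{\mathscr E}[\widehat V_k-V^*]+(\widehat{\mathscr E}-\mathscr E)[V^*-\widetilde V^*]+\langle\widehat\mu-\mu,\widetilde V^*\rangle_L\Big),$$
so (4) and the Cauchy–Schwarz inequality give
$$q_k\le\gamma\big(\|\widehat V_k-V^*\|_\infty+\delta\big).\tag{8}$$

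Since $V^*(x)=\max_aQ^*(x,a)$ and $\widehat V_{k+1}(x)=\max_a\widehat Q_k(x,a)=\widehat Q_k(x,\widehat\pi_k(x))$,
$$V^*(x)-q_k\ \le\ \widehat V_{k+1}(x)\ \le\ Q^*(x,\widehat\pi_k(x))+q_k\ \le\ V^*(x)+q_k.\tag{9}$$
Thus $\|\widehat V_{k+1}-V^*\|_\infty\le q_k$, and so also $\|\widehat V_0-V^*\|_\infty\le q_0+d$. Substituting these in (8),
$$q_0\le\gamma(q_0+d+\delta),\qquad q_{k+1}\le\gamma(q_k+\delta).$$
These are the base case and the inductive step for
$$q_k\le\frac{\gamma}{1-\gamma}\,(\gamma^kd+\delta).\tag{10}$$

Now let $\pi=\widehat\pi_\kappa$. By the first and third terms of (9), and then (1),
$$0\le V^*(x)-V^\pi(x)\le2q_\kappa+Q^*(x,\pi(x))-V^\pi(x)=2q_\kappa+\gamma\mathscr E_{(x,\pi(x))}[V^*-V^\pi].$$
Taking the supremum over $x$ gives $(1-\gamma)\|V^*-V^\pi\|_\infty\le2q_\kappa$. With (10), this is (6).

Finally, $d\le\|r\|_\infty+2\|\widehat V_0\|_\infty$ for every sample. So (7) holds with
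$$\epsilon_\kappa:=\frac{2\gamma^{\kappa+1}\big(\|r\|_\infty+2\|\widehat V_0\|_\infty\big)}{(1-\gamma)^2},\qquad\epsilon_m:=\frac{2\gamma\,\eta\,\|\widetilde V^*\|_L}{(1-\gamma)^2}.\qquad\square$$

**Changing embeddings:** The embedding enters the induction only through (8), which is proved for each $k$ separately. Hence (6) still holds if iteration $k$ uses its own estimate satisfying (4), with $\eta$ the largest error over $k\le\kappa$. The estimate may be refitted on new data, or sparsified and renormalised, and it may depend on the earlier iterates.

**Finite state spaces:** The finite-state consequence in Grünewälder et al. (2012, Corollary 3.3) also has a short proof. Its statistical input is the consistency of the unnormalised estimate $\overline\mu$, which they take from Song et al. (2010). We state that input as a hypothesis. It played no part in Thm. 3.1.

**Corollary 3.2.** *Suppose that $\mathcal X$ is finite, $L$ is strictly positive definite, and $\sup_{(x,a)}\|\mu_{(x,a)}-\overline\mu_{(x,a)}\|_L\to0$ in $\widetilde P$-probability. Then $\|V^{\widehat\pi_\kappa}-V^*\|_\infty\to0$ in $\widetilde P$-probability as $m,\kappa\to\infty$.*

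*Proof.* The functions $L(y,\cdot)$, $y\in\mathcal X$, form a basis of $\mathcal H_L=\mathbb R^{\mathcal X}$. Let $|\cdot|_1$ be the $\ell_1$-norm of the coefficients in this basis. At each $(x,a)$, the coefficients of $\mu$ are the transition probabilities, so $|\mu|_1=1$. Since $\widehat\mu=\overline\mu/|\overline\mu|_1$,
$$|\widehat\mu-\overline\mu|_1\le\big|1-|\overline\mu|_1\big|\le|\mu-\overline\mu|_1,$$
and therefore $|\mu-\widehat\mu|_1\le2|\mu-\overline\mu|_1$. The norms $|\cdot|_1$ and $\|\cdot\|_L$ are equivalent, so $\eta\to0$ in probability. Apply (7) with $\widetilde V^*=V^*$. $\square$

## 4. Examples

The first example shows that the short proof loses nothing. The second shows that it applies where the iterates have no limit. Neither is needed for Sec. 3.

### 4.1. Example 1

We show that (6) can be an equality for any $\gamma$ and $\kappa$, and for any prescribed values of its three terms. Tightness examples for related bounds are given by Scherrer & Lesner (2012) and Ávila Pires & Szepesvári (2016). From the former we borrow the device of a costly self-loop that ties with the optimal action.

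Given $d,b,u\ge0$, put
$$v:=b+u,\qquad\delta:=2v,\qquad e_k:=\frac{\gamma^kd+\gamma\delta}{1-\gamma},\qquad g:=2e_{\kappa+1}.$$
Then $e_{k+1}=\gamma(e_k+\delta)$, $e_0-e_1=d$ and $g\ge2\gamma\delta$.

**Details of the MDP:** Let $\mathcal X=\{-1,0,1\}$, and define $s(1)=1$ and $s(0)=s(-1)=-1$. Each state-action pair has a deterministic successor $y$ and a label $c$.

| $(x,a)$ | $y$ | $c$ |
|---|---|---|
| $(1,\text{stay})$ | $1$ | $1$ |
| $(-1,\text{stay})$ | $-1$ | $-1$ |
| $(1,\text{move})$ | $-1$ | $1$ |
| $(-1,\text{move})$ | $1$ | $-1$ |
| $(0,\text{stay})$ | $0$ | $1$ |
| $(0,\text{move})$ | $1$ | $-1$ |

Note that $s(y)=c$ in the first two rows and $s(y)=-c$ in the other four. The reward is
$$r(x,a):=v\,s(x)-\gamma v\,s(y)-g\,\mathbf 1[a=\text{stay}].$$
Its first two terms telescope in the discounted sum. Hence $V^*=vs$ and $Q^*(x,a)=v\,s(x)-g\,\mathbf 1[a=\text{stay}]$.

**Details of the embedding:** Let the sample consist of the first two rows. Let $K$ equal $1$ on pairs with the same label and $0$ otherwise. For every $\lambda$, (3) then gives $\widehat{\mathscr E}_{(x,a)}[f]=f(c)$.

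Let $L(x,x')=s(x)s(x')$, so that $\|s\|_L=1$. Then $\mu_{(x,a)}=s(y)\,s$ and $\widehat\mu_{(x,a)}=c\,s$, so $\eta=2$. With $\widetilde V^*=us$, the last two terms in the bracket of (6) are $2b$ and $2u$, which sum to $\delta$.

**Details of the iteration:** Set $\widehat V_0(\pm1)=\pm(v+e_0)$. These two values determine $\widehat V_1$, and we set $\widehat V_0(0):=\widehat V_1(0)$.

Suppose that $\widehat V_k(\pm1)=\pm(v+e_k)$. Then $\widehat Q_k-Q^*$ equals $c\gamma e_k$ in the first two rows and $c\,e_{k+1}$ in the other four. At $x=\pm1$, moving has estimated value $x(v+e_{k+1})$, which exceeds that of staying by $g+x\gamma\delta\ge0$. By induction, $\widehat V_k(\pm1)=\pm(v+e_k)$ for all $k$. In particular, $\|\widehat V_1-\widehat V_0\|_\infty=d$.

At the remaining state,
$$\widehat Q_\kappa(0,\text{stay})=-v-g+e_{\kappa+1}=-v-e_{\kappa+1}=\widehat Q_\kappa(0,\text{move}).$$
So $\widehat\pi_\kappa$ may stay at $0$ forever, with loss
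$$\frac{g}{1-\gamma}=\frac{2\gamma}{(1-\gamma)^2}\big(\gamma^\kappa d+2b+2u\big).$$
This is the right-hand side of (6). When $g>0$, lowering $g$ slightly makes staying the only greedy action at $0$, so no rule for breaking ties improves the constants.

### 4.2. Example 2

Let $\mathcal X=\mathcal A=\{-1,1\}$ and $r(x,a)=x$, and let the next state equal $a$ with probability $3/4$. At each iteration, fit (3) to $n$ fresh transitions per action, using $K((x,a),(x',a'))=\mathbf 1[a=a']$ and $L(x,x')=\mathbf 1[x=x']$. Then $\widehat{\mathscr E}_{(x,a)}$ is the average over the successors sampled for $a$.

Starting from $\widehat V_0(x)=x$, we obtain
$$\widehat V_k(x)=x+z_k,\qquad z_0=0,\qquad z_{k+1}=\gamma(z_k+\xi_k),$$
where $\xi_k$ is the larger of the two sample means of the successors at iteration $k$. The $\xi_k$ are i.i.d. and not constant, so almost surely they do not converge. Since $\xi_k=z_{k+1}/\gamma-z_k$, neither do the iterates.

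There is thus no limit through which to compare $\widehat V_\kappa$ with $V^*$. The proof of Thm. 3.1 still gives (6), with $\widetilde V^*=V^*$ and with $\eta$ the largest Euclidean error of the empirical successor distributions over $k\le\kappa$.

## 5. Conclusions and Outlook

The guarantee for value iteration with RKHS embeddings follows from the one-step estimate (8), the chain (9) and a scalar induction. The fixed point of the learnt model plays no role, and the resulting constants cannot be improved. Because the argument tolerates a different embedding at each iteration, it may be useful for methods that interleave planning with data collection. The remaining task there is statistical: to bound $\eta$ when the sample depends on earlier policies.

[^1]: It is enough that $\max_a r(\cdot,a)$ be bounded, which Grünewälder et al. (2012) need for their operator to preserve bounded functions. Then $V^*$, each $\widehat V_k$ and each $\widehat Q_k-Q^*$ are bounded. By (5), so is $r(\cdot,\widehat\pi_k(\cdot))$, and hence $V^{\widehat\pi_k}$. The proof of Thm. 3.1 goes through with $\|\max_a r(\cdot,a)\|_\infty$ in place of $\|r\|_\infty$.
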